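# Which $f$-Advantages Can Be Regressed? Limits of Policy Extraction in Stochastic Offline Goal-Conditioned RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline goal-conditioned reinforcement learning can be split into two stages: learn the dual value function $V^*$ of an $f$-divergence regularized problem, then extract its optimal policy $\pi^*$. GoFAR (Ma et al., 2022) bounds the error of the second stage independently of the number of states, using weights that contain an exact expectation over next states. We determine when such a guarantee is possible from sampled transitions. We give the learner the exact $V^*$ and a finite policy class containing $\pi^*$, assume bounded advantages and coverage, and consider every twice continuously differentiable $f$ with $f''>0$.

If the behavior policy is unknown, $\pi^*$ can be recovered from a number of transitions independent of the size of the MDP **if and only if the divergence is a multiple of $\chi^2$**. If it is known, recovery is possible **if and only if the divergence is a power divergence**.

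For KL with an unknown behavior policy, the failure is almost total. For every $\eta\in(0,1/2)$ there are tasks in which $\pi^*$ reaches the goal with probability at least $1-\eta$, while any learner with $|S|^{1-\eta}$ trajectories reaches it with probability at most $\eta$. The reward scale, coverage constant and numbers of actions and candidate policies depend on $\eta$ but not on $|S|$.

## 1 Introduction

Offline goal-conditioned reinforcement learning (GCRL) seeks goal-reaching policies from a fixed dataset. Goal-conditioned $f$-Advantage Regression (GoFAR) [1] maximizes reward minus an $f$-divergence from the occupancy $d^O$ of the data. It first learns the dual value function $V^*$. It then clones the logged actions with the weights

$$f_\star'\big(r(s;g)+\gamma\,\mathcal TV^*(s,a;g)-V^*(s;g)\big),\qquad \mathcal TV^*(s,a;g)=\mathbb E_{s'\sim T(\cdot\mid s,a)}V^*(s';g).$$

The method needs no Q-function, transition model or behavior policy. Its guarantee [1, Theorem 4.1] bounds the loss in return by

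$$\frac{2R_{\max}M}{(1-\gamma)^2}\sqrt{\frac{\ln(|\Pi|/\delta)}{N}},\tag{1}$$

where $M$ bounds the weights and the class $\Pi$ contains $\pi^*$. Neither the number of states nor the choice of $f$ appears.

The bound (1) treats the weights as available. In a stochastic environment, the learner sees one next state per transition and does not see $\mathcal TV^*$. Substituting the sample inside a nonlinear $f'_\star$ is known to be biased, but the bias of one estimator does not rule out another. We therefore ask: *for which $f$ can any algorithm turn $V^*$ and $\Pi$ into a guarantee like (1)?*

The answer depends on the geometry of $f'$. Optimality ties the logging probability of an action to its expected outcome along a copy of the graph of $f'$. When no state is visited more than $k$ times, the data reveal only moments of degree at most $k$ along this curve. If the curve is a line, first moments identify $\pi^*$. If it lies on no algebraic curve of degree at most $k$, different optimal policies can produce identical moments.

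Our contributions are:

1. A classification of the smooth, strictly convex divergences that permit size-independent extraction from transitions: $\chi^2$ alone when the behavior policy is unknown, and the power divergences when it is known.
2. An extraction rule for $\chi^2$ with error of order $\sqrt{\ln|\Pi|/N}$ under stochastic dynamics, given $V^*$ and bounded sampled advantages.
3. Lower bounds for an unknown behavior policy that hold with complete trajectories. Their exponent is set by the algebraic degree of $f'$. For KL, with suitably scaled rewards, they are nearly linear in $|S|$ and cost almost the whole return.

## 2 Related Work

**Dual Methods in Stochastic Environments.** The difficulty of estimating a nonlinear function of a Bellman residual goes back to Baird [2] and arises in OptiDICE [3]. Wang et al. [4] show that exponential weighting of sampled returns can favor the worse action. These observations concern particular estimators.

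The closest positive result is due to Zhu and Zhang [5]. They analyze a variant of GoFAR with $\chi^2$, and for stochastic dynamics they assume a class containing the transition kernel. Zhan et al. [6] handle general strongly convex $f$ but assume a class containing the optimal density ratio. Our results show that, once $V^*$ is known, $\chi^2$ needs neither class, while every other divergence needs some additional information. Analyses of regularized offline learning with a realizable reward class [7] or in tabular MDPs [8] do not meet this obstruction.

**Lower Bounds and Moment Matching.** Foster et al. [9] prove an $\Omega(|S|^{1/3})$ lower bound for offline RL with realizable value functions. Liu, Snyder and Wei [10] prove bounds of order up to $\sqrt{|S|}$ under realizability, completeness and partial coverage. In both, the value function is uncertain, whereas we reveal $V^*$. Our Theorem 4.7 borrows their device of hiding a random partition of intermediate states.

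Robins and Ritov [11] identified the role of unknown propensities in high-dimensional estimation. Zeng et al. [12] prove nearly linear lower bounds for treatment effects by matching moments of propensities and outcomes, following work on entropy estimation [13]. We use the same principle. The new difficulty is that our instances must share an exact $V^*$ and a few optimal policies, so propensities and outcomes cannot be chosen separately. Whether moments can still be matched under this constraint is what separates the divergences.

Our upper bounds adapt minimum-distance selection [14, 15] to signed weights. The role of power divergences parallels the classical fact that power means are the only homogeneous quasi-arithmetic means [16].

## 3 Problem Formulation

**Regularized GCRL.** Consider a finite MDP with states $S$, actions $A$, goals $G$, kernel $T$, initial distribution $\mu_0$, goal distribution $p(g)$, discount $\gamma\in(0,1)$ and reward $|r(s;g)|\le R_{\max}$. Write $x=(s,g)$. Let $d^\pi(x,a)$ be the normalized discounted occupancy of $\pi$, and let $J(\pi)=\mathbb E_{d^\pi}[r]/(1-\gamma)$.

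The data come from a behavior policy $\beta$ whose occupancy $d^O=d^\beta$ is positive. The target occupancy is

$$d^*=\arg\max_{d=d^\pi}\ \mathbb E_d[r]-\mathbb E_{d^O}\big[f(d/d^O)\big].\tag{2}$$

Throughout, $f$ is $C^2$ on $(0,\infty)$, $f''>0$ and $f(0)=f(0+)$. We normalize $f(1)=f'(1)=0$, which does not change $d^*$, and write

$$h=f',\qquad w(x,a)=\frac{d^*(x,a)}{d^O(x,a)},\qquad w(x)=\frac{d^*(x)}{d^O(x)}.$$

With $f_\star(y)=\sup_{w\ge0}(wy-f(w))$, the dual of (2) minimizes

$$(1-\gamma)\mathbb E_{\mu_0,p}[V]+\mathbb E_{d^O}\big[f_\star(r+\gamma\mathcal TV-V)\big].$$

For a dual optimum $V^*$, define the sampled and expected advantages

$$Z=r(s;g)+\gamma V^*(s';g)-V^*(s;g),\qquad e(x,a)=\mathbb E[Z\mid x,a].$$

We call $(V^*,\pi^*)$ an *optimal pair* if $d^{\pi^*}=d^*$ and

$$e(x,a)\le h(w(x,a)),\quad\text{with equality whenever }\pi^*(a\mid x)>0,\tag{3}$$

where $h(0)=h(0+)$. At contexts with $d^*(x)>0$, this is the usual optimality condition and holds automatically. At other contexts it is a convention on how $V^*$ and $\pi^*$ are completed. An optimal pair always exists: take the optimal value function for the reward $r-h(w)$, and act greedily where $d^*(x)=0$.

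**Policy Extraction.** A *$(B,M)$-instance* consists of such an MDP, a behavior policy, an optimal pair with $|Z|\le B$ and $w\le M$, and a finite class $\Pi\ni\pi^*$.

The learner knows $f,\gamma,r,\mu_0,p,V^*$ and $\Pi$, but not $T$. It receives $N$ independent transitions $(x,a,s')$ with $(x,a)\sim d^O$. It may be randomized and may output any policy $\hat\pi$, inside or outside $\Pi$. Its error is

$$\operatorname{err}(\hat\pi)=\mathbb E_{x\sim d^*}\operatorname{TV}\big(\hat\pi(\cdot\mid x),\pi^*(\cdot\mid x)\big).$$

This is the quantity through which (1) is derived. The performance difference lemma [17] gives

$$J(\pi^*)-J(\hat\pi)\le \frac{2R_{\max}}{(1-\gamma)^2}\operatorname{err}(\hat\pi).\tag{4}$$

Some of our lower bounds allow $N$ complete trajectories. These bounds also hold for transitions, since a trajectory read at an independent geometric time yields a transition from $d^O$.

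**Definition 3.1.** The function $f$ admits *size-free extraction* if, for all $\gamma,B,M,K$ and $\varepsilon>0$, some learner and some $N$ achieve $\mathbb E\operatorname{err}(\hat\pi)\le\varepsilon$ on every $(B,M)$-instance with discount $\gamma$ and $|\Pi|\le K$.

## 4 Limits of $f$-Advantage Regression

We first state the classification, then give its quantitative parts (Sections 4.1–4.4). Call $f$ a *power divergence* if, for some $c>0$,

$$h(w)=c\,\frac{w^q-1}{q}\quad(q\ne0)\qquad\text{or}\qquad h(w)=c\log w.$$

This family includes $\chi^2$, KL, reverse KL and squared Hellinger. It excludes Jensen–Shannon and the sum of $\chi^2$ and KL.

**Theorem 4.1.**

*(a) When $\beta$ is unknown, $f$ admits size-free extraction if and only if $f(w)=\frac c2(w-1)^2$ for some $c>0$.*

*(b) When $\beta$ is given to the learner, $f$ admits size-free extraction if and only if $f$ is a power divergence.*

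Part (a) follows from Theorems 4.2 and 4.3. Together with (4), they show that it remains true when $\operatorname{err}$ is replaced by the loss in return (with rewards bounded by a fixed $R_{\max}\ge1$). Part (b) follows from Theorems 4.6 and 4.7.

### 4.1 Algorithm for the $\chi^2$-Divergence

For two policies $\nu,\nu'$, let $E_x=\{a:\nu'(a\mid x)>\nu(a\mid x)\}$ and

$$\phi_{\nu,\nu'}(x,a)=\begin{cases}0&\text{if }\nu(a\mid x)=\nu'(a\mid x)=0,\\ \mathbf 1[a\in E_x]-\nu(E_x\mid x)&\text{otherwise.}\end{cases}$$

Given a weight $U_i$ for each transition, select

$$\hat\pi\in\arg\min_{\nu\in\Pi}\ \max_{\nu'\in\Pi}\ \frac1N\sum_{i=1}^N U_i\,\phi_{\nu,\nu'}(x_i,a_i).\tag{5}$$

**Theorem 4.2.** *Let $f(w)=\frac c2(w-1)^2$ and $U_i=1+Z_i/c$. On every $(B,M)$-instance, with probability at least $1-\delta$,*

$$\operatorname{err}(\hat\pi)\le 2\Big(1+\frac Bc\Big)\sqrt{\frac{2\ln(2|\Pi|^2/\delta)}{N}}.$$

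See Appendix B.1 for the proof. By (4), this recovers the form of (1), with the bound $1+B/c$ on the sampled weights in place of $M$.

The true ratio $\max(0,1+e/c)$ is nonlinear even for $\chi^2$, and clipping the sampled weights would bias them. Rule (5) leaves them unclipped. Its tests are chosen so that an action with negative expected weight can only help $\pi^*$.

### 4.2 Lower Bound for Every Other Divergence

Let $\deg f'$ be the least total degree of a nonzero polynomial $F$ with $F(w,f'(w))=0$ for all $w>0$. Set $\deg f'=\infty$ if there is none. The degree is $1$ exactly when $f$ is quadratic.

**Theorem 4.3.** *Let $k$ be an integer with $1\le k<\deg f'$. For every $\gamma$ close enough to $1$, there are positive constants $B,M,L,\varepsilon,c_0$ with the following property. For every $n$ there is a family of $(B,M)$-instances with $n+2$ states, $2L$ actions, one goal, reward $\mathbf 1[s=g]$ and $|\Pi|=2$, such that for any learner that does not know $\beta$ and receives $N\le c_0n^{k/(k+1)}$ trajectories:*

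*(i) $\mathbb E\operatorname{err}(\hat\pi)\ge\varepsilon$ on some member;*

*(ii) if $k=1$ or $k+1<\deg f'$, then $\mathbb E[J(\pi^*)-J(\hat\pi)]\ge\varepsilon$ on some member.*

*If $f$ is real-analytic, every $\gamma\in(0,1)$ is allowed and one can take $M=2$.*

The proof is in Appendix B.2. Each hard instance requires only one decision, so the obstruction does not come from a long horizon. Part (i) gives the following bounds.

| Divergence | $f'(w)$ | $\deg f'$ | Trajectories needed |
|---|---|---|---|
| Reverse KL | $1-1/w$ | 2 | $\Omega(\lvert S\rvert^{1/2})$ |
| Squared Hellinger | $1-w^{-1/2}$ | 3 | $\Omega(\lvert S\rvert^{2/3})$ |
| KL | $\log w$ | $\infty$ | $\Omega(\lvert S\rvert^{k/(k+1)})$ for every $k$ |
| Jensen–Shannon | $\log\frac{2w}{1+w}$ | $\infty$ | $\Omega(\lvert S\rvert^{k/(k+1)})$ for every $k$ |

### 4.3 Almost Total Failure for KL

The gap $\varepsilon$ in Theorem 4.3 may shrink as $k$ grows. For KL, the exponent and the gap can approach their largest values together.

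**Theorem 4.4.** *Let $f(w)=w\log w-w+1$, $\gamma\in(0,1)$ and $\eta\in(0,1/2)$. There are constants $R,B,M,K,L$ such that, for all large $|S|$, there is a family of $(B,M)$-instances with $KL$ actions, one goal, reward $R\,\mathbf 1[s=g]$ and $|\Pi|=K$ in which:*

*(i) on every member, $\pi^*$ reaches the goal with probability at least $1-\eta$;*

*(ii) any learner that does not know $\beta$ and receives at most $|S|^{1-\eta}$ trajectories reaches the goal with expected probability at most $\eta$ on some member.*

Scaling the reward by $R$ is equivalent to keeping it binary and weighting the divergence by $1/R$. The exponent cannot be raised above one, for any $f$.

**Proposition 4.5.** *Without knowledge of $\beta$, $C\,(|S||A||G|+\ln|\Pi|)$ transitions suffice for $\mathbb E\operatorname{err}(\hat\pi)\le\varepsilon$ on $(B,M)$-instances, where $C$ depends only on $f,B,M,\varepsilon$.*

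See Appendices B.3 and B.4 for the proofs.

### 4.4 Known Behavior Policy

When $\beta$ is known, a candidate $\pi$ predicts the advantages $h\big(w(x)\pi(a\mid x)/\beta(a\mid x)\big)$. The only unknown at $x$ is the scalar $w(x)$. For power divergences, varying this scalar moves the prediction along a line, so a linear test can cancel it. For other divergences, the prediction can move along a curve.

**Theorem 4.6.** *When $\beta$ is known, every power divergence admits size-free extraction.*

**Theorem 4.7.** *Suppose $f$ is not a power divergence. For every $\gamma$ close enough to $1$, there are $B,M,\varepsilon>0$ with the following property. For every $n$ there is a family of $(B,M)$-instances with $6n+4$ states, two actions, one goal, reward $\mathbf 1[s=g]$ and $|\Pi|=2$, such that any learner that knows $\beta$ and receives $N\le\sqrt n/3$ independent transitions has $\mathbb E\operatorname{err}(\hat\pi)\ge\varepsilon$ on some member.*

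The proofs are in Appendices B.5 and B.6. Theorem 4.7 concerns transitions and policy recovery. We do not claim it for trajectories or for the loss in return.

## 5 A Worked Example

The following KL instance shows the mechanism with explicit numbers. There are $n$ equally likely start states, and each action ends in success or failure. The actions form ten groups of $1001$. The behavior policy picks a group uniformly.

- In nine *luck* groups, it picks uniformly within the group. Every action succeeds with probability $0.1$.
- In one *skill* group, it picks a trap with probability $0.9$ and otherwise picks uniformly among the remaining actions. The trap always fails and the others always succeed. Its position is drawn independently at each state.

A single visit to a state reveals nothing about which group is which. In every group, the observed action is uniform and succeeds with probability $0.1$.

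The KL-optimal policy is proportional to $\beta(a\mid s)\exp(Dp_a)$, where $p_a$ is the success probability and $D$ is $\gamma$ times the gap in $V^*$ between success and failure. Choose the reward so that $\exp(D)=9000$. By (9) below, this means $R\approx6.1$ when $\gamma=0.98$.

The trap's high logging probability now exactly offsets its low advantage. Thus $\pi^*$ is uniform within each group, and ten candidate policies suffice. It puts mass about $0.976$ on the skill group, succeeds with probability above $0.97$, and has $w\le100$. By Lemma A.3, any learner with $N\le\sqrt n/200$ trajectories succeeds with probability at most $0.2$ on average over these instances.

## 6 Conclusion

We have determined which smooth, strictly convex divergences allow a policy to be recovered from the exact dual value function and a realizable policy class at a cost independent of the size of the MDP. With GoFAR's inputs, $\chi^2$ is the only one. This gives a statistical reason for a choice that Ma et al. made for numerical stability. Knowing the behavior policy enlarges the answer to exactly the power divergences. We leave open the optimal exponent of $|S|$ when $1<\deg f'<\infty$, and whether (5) has an efficient counterpart for large policy classes.

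# Appendix

## A Additional Technical Background

Every hard instance has two absorbing states: the goal $\oplus$ and a failure state $\ominus$. The behavior policy and all candidate policies are uniform at these states. We write $w_\oplus,w_\ominus$ for the occupancy ratios there, and drop the single goal from the notation.

### A.1 Verifying Optimality

**Lemma A.1.** *If $w=d^\pi/d^O$ is positive and $r+\gamma\mathcal TV-V=h(w)$ everywhere, then $(V,\pi)$ is an optimal pair.*

*Proof.* By the Bellman flow equations, the objective (2) at an occupancy $w'd^O$ equals

$$(1-\gamma)\mathbb E_{\mu_0}[V]+\mathbb E_{d^O}[w'h(w)-f(w')].$$

The integrand is maximized at $w'=w$, where it equals $f_\star(h(w))$. So the primal value at $d^\pi$ equals the dual value at $V$, and both are optimal. Condition (3) holds by assumption. ∎

### A.2 Making a Prescribed Policy Optimal

A *skeleton* consists of layers $0,\dots,H-1$ of states, an initial distribution on layer $0$, a kernel $P$ between consecutive layers, and two policies $\beta,\pi$ of full support. Every state must be reachable. Let $w(s,a)$ be the ratio of the probabilities that $\pi$ and $\beta$ pass through $(s,a)$, and suppose $|h(w)|\le Y$.

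Set $o_\ell=1/2$ for $\ell<H-1$ and $o_{H-1}=1$. Given $D>0$, complete the skeleton to an MDP with reward $\mathbf 1[s=\oplus]$. From layer $\ell$, let

$$T(\oplus\mid s,a)=\frac{o_\ell}2+\frac{h(w(s,a))}D,\qquad T(\ominus\mid s,a)=\frac{o_\ell}2-\frac{h(w(s,a))}D,$$

and follow $P$ with the remaining probability $1-o_\ell$.

**Lemma A.2.** *There is a constant $C_f$ such that, if $\gamma/(1-\gamma)\ge C_fY$, some $D$ makes this a valid MDP with an optimal pair $(V^*,\pi)$. Moreover:*

- *$V^*$ is constant on each layer, and $|Z|\le4/(1-\gamma)$.*
- *The occupancy ratio equals $w$ on the skeleton and is at most $2$ at $\oplus$ and $\ominus$.*
- *Relabeling states within layers, or actions within states, changes neither $D$ nor $V^*$.*

*Proof.* Fix $\xi\in(0,1/3]$ such that $|h|\le1/4$ on $I=\big[\frac{1-\xi}{1+\xi},\frac{1+\xi}{1-\xi}\big]$. Put $C_f=8/\xi$ and $D_0=\gamma/(1-\gamma)$. For $D\in[D_0/2,3D_0/2]$ we have $4Y/D\le\xi$. Both exit probabilities therefore lie in $\frac{o_\ell}2[1-\xi,1+\xi]$.

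The law of the exit time does not depend on the policy. Hence the occupancy ratio on the skeleton is $w$, and $w_\oplus,w_\ominus\in I\subseteq[1/2,2]$.

The continuous function $D\mapsto D/D_0+h(w_\oplus)-h(w_\ominus)$ is at most $1$ at $D_0/2$ and at least $1$ at $3D_0/2$. Let $D$ be the smallest point of this interval where it equals $1$. Define

$$V(\oplus)=\frac{1-h(w_\oplus)}{1-\gamma},\qquad V(\ominus)=\frac{-h(w_\ominus)}{1-\gamma}.$$

Then $V(\oplus)-V(\ominus)=D/\gamma$. Let $\bar V$ be the average of these two values. On layer $\ell$, set $V=v_\ell$, where $v_H=0$ and

$$v_\ell=\gamma\big(o_\ell\bar V+(1-o_\ell)v_{\ell+1}\big).$$

Substitution gives $r+\gamma\mathcal TV-V=h(w)$ everywhere, so Lemma A.1 applies. The bound $|V|\le\frac5{4(1-\gamma)}$ gives the bound on $Z$. Relabeling does not change $w_\oplus$ or $w_\ominus$ as functions of $D$, which proves the last claim. ∎

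### A.3 Hiding the Favored Group

Call two lists $(b_j^\pm,p_j^\pm)_{j\le L}$, with $b_j^\pm>0$, *$k$-matched* if

$$\sum_j(b_j^+)^i(p_j^+)^l=\sum_j(b_j^-)^i(p_j^-)^l\qquad(0\le l\le i\le k).\tag{6}$$

This property is preserved when one affine map is applied to all second coordinates.

Given $k$-matched lists with $p_j^\pm\in[0,1]$, build the following family. There are $n$ equally likely start states and $K$ groups of $L$ actions. A favored group $\sigma$ uses the list $+$, and the other groups use the list $-$. At each start state, each group's entries are assigned to its actions by a bijection.

An action with entry $(b,p)$ has behavior probability $b/(K\sum_jb_j^+)$. It leads to $\oplus$ with probability $p$ and otherwise to $\ominus$.

Let $\operatorname{succ}(\pi)$ be the probability of reaching $\oplus$. Let $\bar p^\pm$ be the unweighted means of the $p_j^\pm$, and put $\bar p=(\bar p^++(K-1)\bar p^-)/K$.

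**Lemma A.3.** *Draw $\sigma$ and all bijections independently and uniformly. Suppose the learner's side information is the same throughout the family, and it receives $N\le c_0n^{k/(k+1)}$ trajectories, where $c_0\le1$. Then, with probability at least $1-c_0$, the posterior of $\sigma$ is uniform. Moreover,*

$$\mathbb E\operatorname{succ}(\hat\pi)\le\bar p+2c_0.$$

*Proof.* Let $\mathcal E$ be the event that no state starts more than $k$ trajectories. A union bound gives $\Pr(\mathcal E^c)\le N^{k+1}/n^k\le c_0$.

Only the first transition of a trajectory is informative. On $\mathcal E$, the likelihood of the observations at one state is a product of at most $k$ factors, each proportional to $b_ap_a$ or $b_a(1-p_a)$. Expand this product into monomials. The expectation of a monomial over the bijections factors across groups. A group in which $m$ distinct actions occur contributes

$$\frac{(L-m)!}{L!}\sum_{j_1,\dots,j_m\text{ distinct}}\ \prod_{u=1}^m b_{j_u}^{i_u}p_{j_u}^{l_u},\qquad l_u\le i_u,\quad\sum_ui_u\le k.$$

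By inclusion–exclusion over coincidences among the indices, this is a fixed polynomial in the power sums (6). It is therefore the same for both lists.

Bijections at different states are independent. So on $\mathcal E$ the likelihood of the data does not depend on $\sigma$, and the posterior of $\sigma$ is uniform.

Given the data and $\sigma$, the bijections at unvisited states remain uniform. On $\mathcal E$, every action at such a state thus has posterior mean success probability $\bar p$. The visited states have total initial probability at most $N/n\le c_0$. Adding $\Pr(\mathcal E^c)$ proves the bound. ∎

## B Proofs

### B.1 Proof of Theorem 4.2

We prove a more general statement for later use.

**Lemma B.1.** *Run (5) on a finite class $\mathcal P\ni\nu^*$, with a weight $U$ that is a fixed function of the transition and satisfies $|U|\le B'$. Suppose that functions $u(x,a)$ and $m(x)\ge0$ satisfy*

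$$\beta(a\mid x)u(x,a)=m(x)\nu^*(a\mid x)\ \text{ if }\nu^*(a\mid x)>0,\qquad u(x,a)\le0\ \text{ otherwise.}$$

*Let $\xi=\mathbb E_{d^O}\big|\mathbb E[U\mid x,a]-u(x,a)\big|$. With probability at least $1-\delta$, the output $\hat\nu$ satisfies*

$$\mathbb E_{d^O}\big[m(x)\operatorname{TV}(\hat\nu,\nu^*)\big]\le2\xi+2B'\sqrt{2\ln(2|\mathcal P|^2/\delta)/N}.$$

*Proof.* Put $\Delta(\nu,\nu')=\mathbb E_{d^O}[u\,\phi_{\nu,\nu'}]$.

First consider $\Delta(\nu^*,\nu')$. At a context $x$, the actions in the support of $\nu^*$ contribute $m(x)(\nu^*(E_x)-\nu^*(E_x))=0$. Every other action either lies in $E_x$ or has $\phi=0$, so it has $\phi\ge0$ and $u\le0$. Hence $\Delta(\nu^*,\nu')\le0$.

Next consider $\Delta(\nu,\nu^*)$. The support of $\nu^*$ contributes $m(x)(\nu^*(E_x)-\nu(E_x))=m(x)\operatorname{TV}(\nu,\nu^*)$. Every other action lies outside $E_x$, so it has $\phi\le0$ and $u\le0$. Hence $\Delta(\nu,\nu^*)\ge\mathbb E_{d^O}[m\operatorname{TV}(\nu,\nu^*)]$.

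Since $|\phi|\le1$, Hoeffding's inequality and a union bound show that, with probability at least $1-\delta$, all empirical averages $\hat\Delta$ in (5) are within

$$\epsilon=\xi+B'\sqrt{2\ln(2|\mathcal P|^2/\delta)/N}$$

of $\Delta$. On this event,

$$\Delta(\hat\nu,\nu^*)\le\max_{\nu'}\hat\Delta(\hat\nu,\nu')+\epsilon\le\max_{\nu'}\hat\Delta(\nu^*,\nu')+\epsilon\le2\epsilon.\qquad∎$$

For Theorem 4.2, take $\nu^*=\pi^*$, $u=1+e/c$ and $m(x)=w(x)$. The hypothesis follows from (3) and the identity $\beta(a\mid x)w(x,a)=w(x)\pi^*(a\mid x)$. Here $\xi=0$, and the left side of the lemma's bound is $\operatorname{err}(\hat\pi)$. ∎

### B.2 Proof of Theorem 4.3

**Lemma B.2.** *If $1\le k<\deg f'$, there are $t\in(0,1)$ and positive lists $(b_j^\pm)_{j\le L}$ of mean one such that, with $y_j^\pm=h((1\pm t)/b_j^\pm)$, the lists $(b_j^\pm,y_j^\pm)$ are $k$-matched.*

*If $k=1$ or $k+1<\deg f'$, the means can also satisfy $\bar y^+>\bar y^-$. If $f$ is real-analytic, all ratios $(1\pm t)/b_j^\pm$ can in addition be made arbitrarily close to $1$.*

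*Proof.* For $y=h(\lambda/b)$, define the $C^1$ map

$$\Phi(b,\lambda)=(b^iy^l)_{1\le i\le k,\ 0\le l\le i}.\tag{7}$$

At $\lambda=1$ and $w=1/b$, we have $w^kb^iy^l=w^{k-i}h(w)^l$. These, together with $w^k$, are distinct monomials of degree at most $k$ in $(w,h(w))$. Since $k<\deg f'$, the constant $1$ and the coordinates of $\Phi(\cdot,1)$ are linearly independent.

If $y$ is not in their span, append it to $\Phi$ as an extra coordinate. This always happens when $k+1<\deg f'$, because $w^ky$ is a new monomial of degree $k+1$.

Let $m$ be the dimension of $\Phi$. By independence, the vectors $\partial_b\Phi(b,1)$ span $\mathbb R^m$. Choose $b_1,\dots,b_m$ at which they form a basis. For a large $L$, append $L-m$ equal positive entries so that the list has mean one. The map

$$\Psi(b_1,\dots,b_m;\lambda)=\frac1L\sum_{j\le L}\Phi(b_j,\lambda)$$

has an invertible Jacobian in $(b_1,\dots,b_m)$ at this list and $\lambda=1$. Call its value there $\Psi_0$.

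By the implicit function theorem, for small $t>0$ there are nearby lists with $\Psi(b^\pm;1\pm t)=\Psi_0$ in the coordinates (7). If $y$ was appended, we can also require that coordinate to equal its value in $\Psi_0$ plus $\pm t$. These lists are $k$-matched. They have mean one because $b$ is a coordinate of $\Phi$. If $y$ was appended, they satisfy $\bar y^+>\bar y^-$.

It remains to prove this inequality when $k=1$ and $y$ was not appended. In that case there are constants $\alpha_0,\alpha_1,\alpha_2$ with

$$h(w)=\alpha_0+\frac{\alpha_1+\alpha_2h(w)}w\qquad(w>0).\tag{8}$$

Thus $(w-\alpha_2)(h(w)-\alpha_0)$ is a constant. This constant is nonzero because $h$ is strictly increasing, which forces $\alpha_2\le0$. Monotonicity then makes the constant negative, so $h<\alpha_0$ everywhere.

Apply (8) at $w=(1\pm t)/b_j^\pm$ and average over $j$:

$$(1\pm t)(\bar y^\pm-\alpha_0)=\alpha_1+\frac{\alpha_2}L\sum_jb_j^\pm y_j^\pm.$$

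The right side is the same for both lists and is negative. Hence $\bar y^+>\bar y^-$.

If $f$ is analytic, linear independence holds on every interval. We may then take $b_1,\dots,b_m$ close to $1$, $L$ large and $t$ small. ∎

To prove the theorem, form a one-layer skeleton with $n$ equally likely states and two groups of $L$ actions. Assign the lists of Lemma B.2 as in Appendix A.3, so that $\beta=b/(2L)$. Let $\pi^\sigma$ give probability $(1+t)/(2L)$ to each action of group $\sigma$, and $(1-t)/(2L)$ to each other action. Set $\Pi=\{\pi^1,\pi^2\}$.

An action with entry $(b,y)$ has $h(w)=y$. Apply Lemma A.2 with $Y=\max|y_j^\pm|$. This requires $\gamma$ close enough to $1$. If $f$ is analytic, we can instead make $Y$ small enough for any given $\gamma$, with $w\le2$.

All members are relabelings of one another, so they share $D$ and $V^*$. The value of $D$ does not depend on $n$. The success probabilities are $p=1/2+y/D$, so (6) holds and Lemma A.3 applies.

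For (i), take $c_0\le1/2$. Each start state has $d^*(s)=(1-\gamma)/n$ and $\operatorname{TV}(\pi^1,\pi^2)=t$. When the posterior of $\sigma$ is uniform, the triangle inequality gives posterior expected error at least $(1-\gamma)t/2$. The average error over the family is therefore at least $(1-\gamma)t/4$.

For (ii), let $\Delta=t(\bar p^+-\bar p^-)/2>0$. Then $\operatorname{succ}(\pi^\sigma)=\bar p+\Delta$. Take $c_0\le\Delta/4$ as well. Since $J=\frac\gamma{1-\gamma}\operatorname{succ}$, Lemma A.3 gives an average loss in return of at least $\frac{\gamma\Delta}{2(1-\gamma)}$. In both parts, some member does at least as badly as the average. ∎

### B.3 Proof of Theorem 4.4

Put $\theta=\eta/4$, $K=\lceil1/\theta\rceil$, $\lambda_-=1$ and $\lambda_+=K/\theta$. Choose $k$ with $1/(k+1)<\eta$. Let $\Phi_\pm(b)=\Phi(b,\lambda_\pm)\in\mathbb R^m$ be the map (7), with $y=\log(\lambda_\pm/b)$. Note that $\Phi_\pm(b)\to0$ as $b\to0$.

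Here $\lambda_+$ and $\lambda_-$ are far apart, so we need a global matching argument.

**Step 1: the two curves cannot be separated.** A nonzero linear functional of $\Phi_\pm$ has the form $\sum_{i=1}^kb^iF_i(y)$ for polynomials $F_i$. Let $i$ be the least index with $F_i\ne0$, and let $\alpha y^l$ be the leading term of $F_i$. As $b\to0$, the functional is asymptotic to $\alpha b^i(\log(1/b))^l$ on both curves. It therefore has the same strict sign on both for small $b$.

Thus no nonzero functional is nonnegative on

$$\mathcal C=\{\Phi_+(b):b>0\}\cup\{-\Phi_-(b):b>0\}.$$

A proper convex cone lies in a closed half-space, so the convex cone generated by $\mathcal C$ is all of $\mathbb R^m$.

Also, no nonzero functional is constant on $\Phi_+$, since the constant would have to be $0$. Hence the derivatives $\Phi_+'(b)$ span $\mathbb R^m$. By the inverse function theorem, there is a compact set $\mathcal N\subset(0,\infty)^m$ whose image under $(b_1,\dots,b_m)\mapsto\sum_j\Phi_+(b_j)$ contains a ball, with center $z_0$ and radius $2\varrho$ say.

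**Step 2: finite lists.** Write $-z_0=\sum_i\alpha_iv_i$ as a finite sum with $\alpha_i\ge0$ and $v_i\in\mathcal C$. Choose an integer $Q$ so large that

$$\Big\|Qz_0+\sum_i\lfloor Q\alpha_i\rfloor v_i\Big\|<Q\varrho.$$

For each $v_i=\pm\Phi_\pm(b)$, put $\lfloor Q\alpha_i\rfloor$ copies of $b$ in the list $\pm$. Also put $Q$ copies of each of $b_1,\dots,b_m$ in the list $+$, where $(b_1,\dots,b_m)\in\mathcal N$ will be chosen last. Whatever that choice, all these entries have $|y|\le Y_0$ for a fixed $Y_0>0$.

Choose $L$ so that each list so far has at most $\theta L$ entries. Pad both lists to length $L$, using $b=\lambda_-\exp(-Y_1)$ in the list $-$ and $b=\lambda_+\exp(-Y_2)$ in the list $+$.

Take $Y_1\ge Y_0$ so large that, for every $Y_2\ge Y_1$, the padding changes $\sum\Phi_+-\sum\Phi_-$ by less than $Q\varrho$ in norm. Then take $Y_2$ so large that $Y_0+Y_1\le\theta(Y_0+Y_2)$. The rounding and padding errors total less than $2Q\varrho$, so some point of $\mathcal N$ makes $\sum\Phi_+=\sum\Phi_-$ exactly.

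Set $D=Y_0+Y_2$ and $p=(y+Y_0)/D\in[0,1]$. The lists $(b^\pm,p^\pm)$ are $k$-matched. They satisfy $\bar p^+\ge1-\theta$ and $p_j^-\le\theta$ for all $j$.

**Step 3: the optimal policy.** Use the family of Appendix A.3. Let $\pi^\sigma$ be proportional to $\lambda_+$ on group $\sigma$ and to $\lambda_-$ elsewhere, and let $\Pi=\{\pi^1,\dots,\pi^K\}$. The policy $\pi^\sigma$ puts mass at least $1-\theta$ on group $\sigma$, so

$$\operatorname{succ}(\pi^\sigma)\ge(1-\theta)^2\ge1-\eta.$$

By (6), $\operatorname{succ}(\beta)=\sum_jb_j^-p_j^-/\sum_jb_j^-\le\theta$. Both success probabilities lie in $(0,1)$, so $w_\oplus>1>w_\ominus>0$.

At start states, $w$ is proportional to $\lambda_\pm/b$. Hence $\log w=Dp+C$ for a constant $C$. Define

$$R=\frac{1-\gamma}\gamma D+\log\frac{w_\oplus}{w_\ominus}>0,\tag{9}$$

$$V(\oplus)=\frac{R-\log w_\oplus}{1-\gamma},\qquad V(\ominus)=\frac{-\log w_\ominus}{1-\gamma},\qquad V(s)=\gamma V(\ominus)-C\ \text{ at start states.}$$

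Then $V(\oplus)-V(\ominus)=D/\gamma$, and $r+\gamma\mathcal TV-V=\log w$ everywhere. By Lemma A.1, $(V,\pi^\sigma)$ is an optimal pair. None of these numbers depends on $n$, $\sigma$ or the bijections. This gives constants $B$ and $M$, and proves (i).

For large $n$, we have $(n+2)^{1-\eta}\le\theta n^{k/(k+1)}$. Lemma A.3 with $c_0=\theta$ then bounds the learner's average success probability by $1/K+\theta+2\theta\le\eta$. This proves (ii). ∎

### B.4 Proof of Proposition 4.5

Split the data into two halves of size $N'$. On the first half, let $\hat e(x,a)$ be the mean of $Z$ over the $n_{x,a}$ visits to $(x,a)$, or $0$ if there are none.

Given $n_{x,a}$, the expected error of $\hat e(x,a)$ is at most $B\sqrt{2/(n_{x,a}+1)}$. For a binomial count, $\mathbb E[1/(n_{x,a}+1)]\le1/(N'd^O(x,a))$. Jensen's inequality and Cauchy–Schwarz give

$$\mathbb E\,\mathbb E_{d^O}|\hat e-e|\le B\sqrt{2|S||A||G|/N'}.$$

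Let $\psi(y)=\arg\max_{0\le v\le M}(vy-f(v))$. By (3), $w=\psi(e)$. The function $\psi$ is uniformly continuous on $[-B,B]$, so there $|\psi(y)-\psi(y')|\le\varepsilon/8+C'|y-y'|$ for some $C'=C'(f,B,M,\varepsilon)$.

Condition on the first half, and apply Lemma B.1 to the second with $U=\psi(\hat e(x,a))$, $u=w$, $m(x)=w(x)$ and $\delta=\varepsilon/4$. This yields

$$\mathbb E\operatorname{err}(\hat\pi)\le\frac\varepsilon2+2C'B\sqrt{\frac{2|S||A||G|}{N'}}+2M\sqrt{\frac{2\ln(8|\Pi|^2/\varepsilon)}{N'}},$$

which proves the claim. ∎

### B.5 Proof of Theorem 4.6

**The case $h(w)=c(w^q-1)/q$.** If $q<0$, then $h(0+)=-\infty$, and (3) gives $w\ge w_0:=h^{-1}(-B)>0$. In this case, discard the candidates that lack full support.

For each remaining $\pi$, define the policy

$$\nu_\pi(a\mid x)\propto\beta(a\mid x)^{1-q}\pi(a\mid x)^q.$$

Take $U=1+qZ/c$, $u=1+qe/c$ and $m(x)=\sum_a\beta(a\mid x)w(x,a)^q$. By (3), $u=w^q$ on the support of $\pi^*$, and $u\le0$ elsewhere. So Lemma B.1 applies to $\{\nu_\pi\}$ with $\nu^*=\nu_{\pi^*}$. With probability at least $1-\delta$, it returns $\hat\nu$ with

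$$\mathbb E_{d^O}[m\operatorname{TV}(\hat\nu,\nu^*)]\le\epsilon_N:=2(1+|q|B/c)\sqrt{2\ln(2|\Pi|^2/\delta)/N}.$$

We now convert $\hat\nu$ back to a policy. Fix $\eta>0$, and call $x$ *good* if $w(x)\ge\eta$. The other contexts have $d^*$-mass at most $\eta$. At good contexts, $m_0\le m(x)\le m_1$, and $\nu^*/\beta=w^q/m$ lies in an interval $I$, as follows.

- If $q>0$, take $m_0=\min(\eta^q,M^{q-1}\eta)$, $m_1=M^q$ and $I=[0,m_1/m_0]$. The lower bound on $m$ uses Jensen's inequality for $q\ge1$, and $w^q\ge M^{q-1}w$ for $q<1$.
- If $q<0$, take $m_0=M^q$, $m_1=w_0^q$ and $I=[m_0/m_1,m_1/m_0]$.

Let $\Gamma(z)=(\operatorname{clip}_Iz)^{1/q}$. This function is Hölder continuous with exponent $\vartheta=1/\max(1,q)$ and some constant $C$. Output $\hat\pi\propto\beta\,\Gamma(\hat\nu/\beta)$.

At a good context, $\beta\,\Gamma(\nu^*/\beta)=\kappa\pi^*$ with $\kappa=w(x)m(x)^{-1/q}\ge w(x)/M$. For distributions $\pi,\pi'$ and scalars $\kappa,\kappa'\ge0$, the triangle inequality gives $\kappa\operatorname{TV}(\pi,\pi')\le\|\kappa\pi-\kappa'\pi'\|_1$. Therefore

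$$w(x)\operatorname{TV}(\hat\pi,\pi^*)\le MC\sum_a\beta\Big|\frac{\hat\nu-\nu^*}\beta\Big|^\vartheta\le MC\Big(\frac{2m(x)\operatorname{TV}(\hat\nu,\nu^*)}{m_0}\Big)^\vartheta.$$

By Jensen's inequality, $\operatorname{err}(\hat\pi)\le\eta+MC(2\epsilon_N/m_0)^\vartheta$. Choose $\eta$ and $\delta$ small, and then $N$ large. No constant depends on the size of the MDP.

**The case $h(w)=c\log w$.** Here $w>0$ and $|\log w|\le B/c$. Put $\rho_\pi=\pi/\beta$ and $\Lambda=\exp(2B/c)$. Then $\rho_{\pi^*}\in[1/\Lambda,\Lambda]$, and we discard the candidates that violate this bound.

Run (5) with the summand for the pair $(\pi,\pi')$ replaced by

$$\big(Z/c-\log\rho_\pi(x,a)\big)\big(\mathbf 1[a\in E_x]-\beta(E_x\mid x)\big),\qquad E_x=\{a:\pi'>\pi\}.$$

This summand is bounded by $3B/c$ in absolute value. Let $\Delta(\pi,\pi')$ be its mean.

We have $e/c=\log w(x)+\log\rho_{\pi^*}$, and the second factor has mean zero under $\beta$. Hence $\Delta(\pi^*,\pi')=0$. The contribution of a context $x$ to $\Delta(\pi,\pi^*)$ is

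$$(1-\beta(E_x))\sum_{a\in E_x}\beta\log\frac{\rho_{\pi^*}}{\rho_\pi}+\beta(E_x)\sum_{a\notin E_x}\beta\log\frac{\rho_\pi}{\rho_{\pi^*}}.$$

Since $\log(z/z')\ge(z-z')/\Lambda$ for $0<z'\le z\le\Lambda$, each of the two sums is at least $\operatorname{TV}(\pi,\pi^*)/\Lambda$. Hence $\operatorname{err}(\pi)\le M\Lambda\,\Delta(\pi,\pi^*)$. The last step in the proof of Lemma B.1 now gives, with probability at least $1-\delta$,

$$\operatorname{err}(\hat\pi)\le\frac{6M\Lambda B}c\sqrt{\frac{2\ln(2|\Pi|^2/\delta)}N}.\qquad∎$$

### B.6 Proof of Theorem 4.7

**Step 1: two policies with equal average advantages.** Suppose $h'(\lambda w)/h'(w)$ were independent of $w$ for every $\lambda>1$. Then $h'/h'(1)$ would be a positive, continuous, multiplicative function. It would be a power of $w$, and $f$ would be a power divergence.

So the ratio is nonconstant for some $\lambda=(1+\tau_0)/(1-\tau_0)$ with $\tau_0\in(0,1)$. Consequently, the map

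$$(z_1,z_2;\tau)\mapsto\Big(\sum_{j=1}^2h\big((1+\tau)z_j\big),\ \sum_{j=1}^2h\big((1-\tau)z_j\big)\Big)\tag{10}$$

has an invertible Jacobian in $(z_1,z_2)$ at some positive point $(z_1^0,z_2^0;\tau_0)$. By the implicit function theorem, it takes the same value at a positive point $(z_1^1,z_2^1;\tau_1)$ with $\tau_1\in(0,1)$ and $\tau_1\ne\tau_0$.

**Step 2: a skeleton with these state ratios.** Choose $0<W_2<1<W_1$ so that all four $z_j^i$ lie in $(W_2,W_1)$. Choose positive $\beta_1,\beta_2$ with $\beta_1+\beta_2=1$ and $\beta_1W_1+\beta_2W_2=1$. Put $\zeta=\min(\beta_1,\beta_2)$. For $\sigma\in\{0,1\}$, build three layers.

- Layer 0 is one state. Action $j\in\{1,2\}$ has probability $\beta_j$ under $\beta$ and $\beta_jW_j$ under $\pi^\sigma$.
- Layer 1 consists of two sets $\mathcal R_1,\mathcal R_2$ of $n$ relay states each. Action $j$ in layer 0 leads to a uniform state of $\mathcal R_j$. Both policies are uniform at relays.
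- Layer 2 consists of two sets $X_0,X_1$ of $2n$ decision states each, and one spare state. The policy $\beta$ is uniform on this layer, and $\pi^\sigma$ is uniform at the spare state.

Let $i'=i+\sigma\bmod2$. On $X_i$, the policy $\pi^\sigma$ has probabilities $(1\pm\tau_{i'})/2$. Half of the states $s\in X_i$ get the target $z_s=z_1^{i'}$, and the other half get $z_s=z_2^{i'}$.

Write $z_s=\theta_{s,1}W_1+\theta_{s,2}W_2$ as a convex combination. From a relay in $\mathcal R_j$, either action leads to the decision state $s$ with probability $\zeta\theta_{s,j}/(4n\beta_j)$. The remaining mass is positive and goes to the spare state. In the skeleton, $\beta$ reaches $s$ with probability $\zeta/(4n)$, and $\pi^\sigma$ reaches it with probability $z_s\zeta/(4n)$.

All ratios lie in a compact subset of $(0,\infty)$ that does not depend on $n$. So Lemma A.2 applies for $\gamma$ close enough to $1$, with $B$ and $M$ independent of $n$.

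Finally, permute the labels uniformly and independently within $\mathcal R_1\cup\mathcal R_2$, within $X_0$ and within $X_1$. All members are relabelings of one another. They share $V^*$, $\beta$ and $\Pi=\{\pi^0,\pi^1\}$.

**Step 3: indistinguishability.** Replace each state in a transition by its class: initial, relay, $X_0$, $X_1$, spare, $\oplus$ or $\ominus$. The law of the resulting transition does not depend on $\sigma$. Indeed, $\beta$ reaches all decision states equally often, and the equality of the two values of (10) matches the average success probability of each action on each $X_i$. All other class probabilities are unchanged when $X_0$ and $X_1$ are exchanged.

Let $\mathbb Q$ be the law of $N$ independent class-level transitions in which the relay and decision states receive uniformly random distinct labels from their classes. Let $\mathbb P_\sigma$ be the law of the data, averaged over the permutations.

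The two laws can be coupled to agree unless a relay or decision state occurs twice. Such a state cannot occur twice in one transition, and it occupies any given position with probability at most $1/n$. Hence $\operatorname{TV}(\mathbb P_\sigma,\mathbb Q)\le2N^2/n$. For $N\le\sqrt n/3$, this gives $\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le1/2$.

At every decision state, $\operatorname{TV}(\pi^0,\pi^1)=|\tau_0-\tau_1|/2$ and $d^*(s)\ge(1-\gamma)\gamma^2\zeta W_2/(16n)$. There are $4n$ such states. Le Cam's two-point argument therefore bounds the average error over the family below by

$$\frac{(1-\gamma)\gamma^2\zeta W_2}4\cdot\frac{|\tau_0-\tau_1|}4\cdot\frac12,$$

which is positive and independent of $n$. ∎
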